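\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,xspace,hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\trim}{trim}
\DeclareMathOperator{\poly}{poly}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cluster}{\textsc{Cluster}\xspace}
\newcommand{\refine}{\textsc{Refine}\xspace}
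\newcommand{\listred}{\textsc{ListReduction}\xspace}
\newcommand{\head}[1]{\par\medskip\noindent{\bfseries #1}\ }

\title{Sharp Sample Exponents for\\ List-Decodable Sparse Mean Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In list-decodable sparse mean estimation, an $\alpha$ fraction of $n$ points in $\R^d$ come from a Gaussian with $k$-sparse mean, the others are arbitrary, and one must output $O(1/\alpha)$ candidates that include a good estimate of the mean. Earlier algorithms based on degree-$2\ell$ polynomials use $(k\log d)^{C\ell}$ inliers for a large constant $C$. We give an algorithm that runs in time $\poly(n,d^\ell)$ and attains error $O(\sqrt{\ell}\,\alpha^{-1/(2\ell)})$ from $O(k^{2\ell}\log d/\alpha)$ samples when $k\ge\log d$. If the outliers do not depend on the inliers, as in Huber's model, then $\tilde O(k^{2\ell}+1/\alpha)$ samples suffice. In that model we obtain the whole trade-off between error and sample size, and match it up to logarithmic factors by statistical query and low-degree lower bounds. The algorithm does not filter. It learns a convex polynomial that separates the inliers from a neighborhood of the current estimate, and then projects.
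\end{abstract}

\section{Introduction}

Few inference tasks are more basic than estimating a mean, and few are more exposed to bad data. Suppose that an $\alpha$ fraction of the points $x_1,\dots,x_n\in\R^d$, the \emph{inliers}, are drawn from $N(\mu,\I_d)$, and that an adversary supplies the remaining \emph{outliers}. For $\alpha>1/2$, efficient estimators were found in \cite{DKK16,LRV16}. For $\alpha\le1/2$ the outliers can imitate Gaussians with other means, so no single answer can be right. In the \emph{list-decodable} formulation \cite{CSV17}, the algorithm returns $O(1/\alpha)$ candidates and is judged by the best one.

If $\mu$ is unstructured, a dimension-free error requires $\Omega(d)$ samples. Two concurrent papers showed that a $k$-sparse $\mu$ can be list-decoded from $\poly(k,\log d)$ samples. With polynomials of degree $2\ell$, Zeng and Shen \cite{ZS22} obtain
\[
\text{error }\ \tilde O\Big(\alpha^{-\frac1{2\ell}}\sqrt\ell\,\big(\ell+\log\tfrac1\alpha\big)\Big)
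\quad\text{from}\quad
O\Big(\frac{\ell^7k^{14\ell}}{\alpha^7}\log^{8\ell}\frac{\ell d}{\alpha\tau}\Big)\ \text{ samples},
\]
where $\tau$ is the failure probability. Diakonikolas, Kane, Karmalkar, Pensia and Pittas \cite{DKK22a} obtain error $O(\sqrt\ell\,\alpha^{-C/\ell})$, for a large constant $C$, from $(\ell k\log d)^{O(\ell)}/\alpha$ samples; the concentration bound they use (their Lemma~2.10) asks for $(2\ell k\log d)^{10\ell}$ inliers. They also prove a statistical query (SQ) lower bound of the form $k^{\Omega(\ell)}$, which loses a factor exponential in the squared error. To our knowledge these bounds have not been improved, and they leave the following question open.

\begin{quote}
How many samples does an efficient algorithm need to list-decode a sparse mean, as a function of the sparsity, the inlier fraction and the target error?
\end{quote}

We consider two adversaries. The \emph{adaptive} adversary, which is the one handled in \cite{ZS22,DKK22a}, sees the inliers before it adds the outliers and orders the sample. The \emph{oblivious} adversary knows $\mu$, but fixes the outliers and their positions before the inliers are drawn. Relative to SQ and low-degree lower bounds, we determine the exponent of $k$ for the first adversary and the entire rate for the second.

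\begin{theorem}[Main result]\label{thm:main}
Let $\alpha\in(0,\frac12]$, $\tau\in(0,1)$, and let $\ell\ge1$ be an integer. Let $T$ consist of $n$ points in $\R^d$, at least $\alpha n$ of which are independent draws from $N(\mu,\I_d)$ with $\norm{\mu}_0\le k$. Suppose that, for a large absolute constant $C$, either
\begin{enumerate}
\item[(i)] the adversary is adaptive and $n\ge \frac{C}{\alpha}\big(k^{2\ell}+k^\ell\log^\ell d\big)\log\frac d\tau$, or
\item[(ii)] the adversary is oblivious and $n\ge C\big((k\log d)^{2\ell}+\frac1\alpha\big)\log^3\frac d\tau$.
\end{enumerate}
In each case there is an algorithm that runs in time $\poly(n,d^\ell)$ and returns at most $4/\alpha$ vectors, all $k$-sparse, such that with probability at least $1-\tau$ one of them satisfies
\[
\norm{\hat\mu-\mu}_2\le C\sqrt\ell\,\alpha^{-\frac1{2\ell}}.
\]
\end{theorem}

\begin{remark}
Compared with \cite{ZS22}, part (i) lowers $k^{14\ell}$ to $k^{2\ell}$, $\alpha^{-7}$ to $\alpha^{-1}$ and, for $k\ge\log d$, $\log^{8\ell}d$ to $\log d$. It also removes the factor $\ell+\log\frac1\alpha$ and the hidden logarithms from the error. Compared with \cite{DKK22a}, it improves the exponents in both the sample size and the error. For $\ell=1$, it gives error $O(\alpha^{-1/2})$ from $O(k^2\log d/\alpha)$ samples when $k\ge\log d$. For $\ell=\lceil\log\frac1\alpha\rceil$, it gives the minimax error $O(\sqrt{\log(1/\alpha)})$ of \cite{DKS18}.
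\end{remark}

\begin{remark}
In part (ii) the inlier fraction enters only additively, so about $\alpha k^{2\ell}$ inliers suffice. This covers Huber's model, in which the points are i.i.d.\ from $\alpha N(\mu,\I_d)+(1-\alpha)Q$ for an arbitrary $Q$: such a sample has $\alpha n/2$ inliers except with probability $e^{-\alpha n/8}$.
\end{remark}

Theorem~\ref{thm:main} is the case $\rho=\alpha^{-1/(2\ell)}$ of a trade-off in which a larger error costs fewer samples.

\begin{theorem}[Trade-off]\label{thm:tradeoff}
Let $\rho\ge\alpha^{-1/(2\ell)}$ and $\kappa=k/\rho^2$. Theorem~\ref{thm:main} holds with error $C\sqrt\ell\,\rho$ when its conditions on $n$ are replaced by
\[
\text{(i)}\ \ n\ge C\Big(\frac{\kappa^{2\ell}}{\alpha^3}+\frac{(\kappa\log d)^\ell}{\alpha^2}+\frac1\alpha\Big)\log\frac d\tau,
\qquad
\text{(ii)}\ \ n\ge C\Big(\frac{(\kappa\log d)^{2\ell}}{\alpha^2}+\frac1\alpha\Big)\log^3\frac d\tau .
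\]
\end{theorem}

Both theorems extend to every $O(1)$-subgaussian inlier distribution, with unknown covariance (Appendix~\ref{app:subg}). Our lower bound holds already for Gaussian inliers in Huber's model. The SQ oracle $\mathrm{VSTAT}(n)$, which models $n$ samples, is recalled in Section~\ref{sec:lower}.

\begin{theorem}[Lower bound]\label{thm:lower}
For each $\ell\ge1$ there is $\eta_\ell>0$ with the following property. Let $\Delta\ge1$, $\alpha\Delta^{2\ell-2}\le\eta_\ell$ and $d\ge k^2$. Let $q$ be an integer with $1\le q\le k/(16\Delta^2)$, and put
\[
n^*=\frac{\eta_\ell}{\alpha^2}\Big(\frac{k}{q\Delta^2}\Big)^{2\ell}.
\]
There is a finite family $\cD_v=\alpha N(\mu_v,\I_d)+(1-\alpha)Q_v$, with $\mu_v$ $k$-sparse and of norm $4\Delta$, such that the following hold for a uniformly random $v$.
\begin{enumerate}
\item[(a)] Let $n\le n^*$. Against a suitable $\mathrm{VSTAT}(n)$ oracle for $\cD_v$, an algorithm that makes at most $2^q$ queries and returns at most $2^q$ vectors comes within $\Delta$ of $\mu_v$ with probability at most $1/3$.
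\item[(b)] Let $n\le\epsilon n^*$ with $\epsilon\le1$. Every polynomial $F$ of degree at most $q$ in $n$ samples satisfies $|\E_v\E_{\cD_v^n}F-\E_0F|\le\sqrt{\epsilon\Var_0F}$, where the subscript $0$ refers to samples from $N(0,\I_d)$.
\end{enumerate}
\end{theorem}

\begin{remark}
Fix $\ell$, take $q=\lceil\log^2d\rceil$, and suppose $16q\Delta^2\le k\le\sqrt d$. Whenever $\Delta\ge 2C\sqrt\ell\,\alpha^{-1/(2\ell)}$ and $\alpha\Delta^{2\ell-2}\le\eta_\ell$, Theorems~\ref{thm:tradeoff}(ii) and~\ref{thm:lower} agree that the sample size for error $\Delta$ in Huber's model is
\[
\alpha^{-2}\,(k/\Delta^2)^{2\ell},
\]
up to powers of $\log d$. For small $\alpha$ this range contains the error of Theorem~\ref{thm:main}, where the rate is $k^{2\ell}$. Theorem~\ref{thm:lower} with $\ell+1$ shows that lowering that error by a factor depending only on $\ell$ raises the exponent of $k$ to $2\ell+2$.
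\end{remark}

\begin{remark}
Two limitations remain. The lower bounds hold in restricted models of computation, so for general algorithms they are only evidence. Also, against the adaptive adversary our upper bound exceeds the lower bound by a factor $1/\alpha$, apart from logarithms, and we do not close this gap.
\end{remark}

\subsection{Overview of Our Techniques}

The algorithms of \cite{ZS22,DKK22a} discard points, or pairs of points, until what remains has bounded sparse moments. Multifiltering needs accurate tail bounds for a large class of polynomials, which costs samples. Passing to pairs squares the inlier fraction, which costs accuracy. We avoid both losses.

\head{Separating polynomials.}
Let $c$ be the current estimate and let $r$ be slightly less than $\norm{\mu-c}_2$. We look for a convex polynomial $p$ that is small on Gaussian noise, and for which as many samples $x_i$ as possible have $p(x_i-z)$ large for \emph{all} $z$ within distance $r$ of $c$. Capping each sample's reward at $1$ gives a concave program. Its optimum must separate inliers from the ball, since otherwise adding a small multiple of $\ip{\mu-c}{\cdot}^{2\ell}$ would improve it. Outliers cannot prevent this, because the addition never lowers a reward. For a suitable inlier, $\{z:p(x_i-z)\text{ is small}\}$ is then a convex set that contains $\mu$ and misses the ball. Projecting $c$ onto it shrinks the error by a constant factor. We try every $i$, prune the list, and repeat.

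\head{Stability of the program.}
The polynomial is fitted to the data, so we must show that it is small on the noise of the actual inliers. Against the adaptive adversary we show this for all polynomials with a given coefficient budget at once, which takes about $k^{2\ell}$ inliers. With only $\alpha k^{2\ell}$ inliers that argument fails. We instead make the program strongly concave, so that deleting a few inliers barely moves its solution. If the adversary is oblivious, each inlier then behaves like a fresh sample. The stability is governed by the \emph{total} number of points, outliers included, and this saves the factor $1/\alpha$.

\head{A sharper correlation bound.}
Earlier SQ bounds control the correlation of two hard instances through a $\chi^2$-divergence, which is exponential in $\Delta^2$. We bound the Hermite coefficients individually, which gives the right powers of $\alpha$ and $\Delta$.

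\subsection{Related Works}

\head{Learning with a minority of outliers ($\alpha>1/2$).}
Efficient robust sparse mean estimation from about $k^2\log d$ samples is due to \cite{BDLS17,DKK19}; see \cite{DKK22b} for higher moments and \cite{Pen24,IP26} for faster algorithms. From \cite{BDLS17,DKK22b} we take the idea of pairing an $L_1$ bound on coefficients with entrywise concentration of moments. The $L_1$ relaxation goes back to sparse PCA \cite{dEJL07}. Oblivious and adaptive adversaries were separated for mean testing in \cite{CHL23}.

\head{Learning with a majority of outliers ($\alpha\le1/2$).}
The dense problem is studied in \cite{CSV17,DKS18,KSS18,CMY20}, and with privacy in \cite{CSS26}. The closest works are \cite{ZS22,DKK22a}, and the extension of the latter to subgaussian inliers in \cite{DHPT24}. Our polynomials are sum-of-squares pseudo-moments, as in \cite{HL18,KSS18}. Alternating a convex program with re-centering at a shrinking radius appears in \cite{CSV17,KSS18}. Our initial clustering and list reduction are variants of procedures in \cite{ZS22,DKS18}. That strong convexity gives stability, and stability gives generalization, is due to \cite{BE02}. What we believe to be new is the separating program, its rounding by projection, and the use of stability to list-decode from fewer inliers than a uniform moment bound requires. A certification barrier of a similar kind was bypassed, by other means, for semirandom planted clique \cite{BBKS24}.

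\head{Computational lower bounds.}
Our instances follow the hidden-direction, moment-matching construction of \cite{DKS17,DKS18}, also used in \cite{DKK22a}. We analyze them by the average-correlation method of \cite{FGR17} and the low-degree method as in \cite{KWB19,MW21}. Hardness at $k^2$ samples for sparse mixtures, corresponding to $\ell=1$, is known for SQ algorithms \cite{FLWY18} and under variants of the planted clique conjecture \cite{BB20}.

\subsection{Roadmap}

Section~\ref{sec:pre} sets up the polynomials and the conditions on the inliers. Section~\ref{sec:alg} presents the algorithms and their guarantees, Section~\ref{sec:lower} describes the hard instances, and Section~\ref{sec:conc} concludes. All proofs are in the appendix.

\section{Preliminaries}\label{sec:pre}

{\bfseries Vectors and tensors.}\ We assume $d\ge3$, $1\le k\le d$ and $\alpha n\ge1$. Logarithms are natural, and $\dist$ is Euclidean distance. The map $\trim_k$ keeps $k$ entries of largest magnitude and zeroes the others. Since $\trim_k(z)$ is a nearest $k$-sparse vector to $z$,
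\begin{equation}\label{eq:trim}
\norm{\trim_k(z)-\mu}_2\le2\norm{z-\mu}_2 .
\end{equation}
Norms and inner products of tensors are entrywise. Running time counts arithmetic operations.

\head{Probability.}
We write $T=(x_1,\dots,x_n)$, let $S$ index the inliers, and put $g_i=x_i-\mu$ for $i\in S$. The letter $g$ denotes a draw from $N(0,\I_d)$. By treating surplus inliers as outliers, we assume $|S|=m:=\lceil\alpha n\rceil$. When the adversary is oblivious, we condition on $S$ and on the outliers.

\head{Constants and parameters.}
The letter $C$ denotes a large absolute constant, which we do not optimize. Given $\rho\ge\alpha^{-1/(2\ell)}$ and $\kappa=k/\rho^2$, all algorithms use
\begin{equation}\label{eq:par}
\gamma=\sqrt{2\log(32d)},\quad h_0=64\sqrt\ell\,\rho,\quad \lambda=256\,\ell^\ell,\quad
P=\frac{16}{\alpha}\Big(\frac{2k}{h_0^2}\Big)^{\ell},\quad s=1+\frac1{2\ell\log d}.
\end{equation}
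Since $2k/h_0^2=\kappa/(2048\ell)$ and $\gamma^2\le9\log d$, we have
\begin{equation}\label{eq:P}
(4\ell)^\ell P\le\frac{\kappa^\ell}{2^\ell\alpha},\qquad \gamma^{2\ell}P\le\frac{(\kappa\log d)^\ell}{2^\ell\alpha}.
\end{equation}

\subsection{Polynomials}

For an order-$2\ell$ tensor $A$ over $\R^d$, let $p_A(x)=\ip{A}{x^{\otimes2\ell}}$. Let $[A]$ be the $d^\ell\times d^\ell$ matrix obtained by grouping the first $\ell$ and the last $\ell$ indices, and let $\Tr A$ be its trace. We work in the closed convex cone
\[
\cA=\{A:\ A\text{ is invariant under all permutations of its $2\ell$ indices, and }[A]\succeq0\}.
\]
For every $u\in\R^d$ it contains $u^{\otimes2\ell}$, which has trace $\norm{u}_2^{2\ell}$ and $L_1$-norm $\norm{u}_1^{2\ell}$.

\begin{lemma}\label{lem:poly}
If $A\in\cA$, then $p_A$ is nonnegative and convex, and $\E p_A(g)\le\ell^\ell\Tr A$. Every order-$2\ell$ tensor $A$ satisfies $|p_A(x)|\le\norm{A}_1\norm{x}_\infty^{2\ell}$ and $\norm{A}_s\le\norm{A}_1\le e\norm{A}_s$.
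\end{lemma}

\subsection{Representative Set and Good Set}

\begin{definition}[Typical inliers]
An inlier $i$ is \emph{bounded} if $\norm{g_i}_\infty\le\gamma$. It is \emph{typical for} $A\in\cA$ if it is bounded and $p_A(g_i)\le\frac14$.
\end{definition}

An inlier is unbounded with probability at most $2de^{-\gamma^2/2}=\frac1{16}$. So by Hoeffding's inequality,
\begin{equation}\label{eq:bounded}
\Pr\big[\text{more than $m/8$ inliers are unbounded}\big]\le e^{-m/128}.
\end{equation}
The next condition is needed only against the adaptive adversary.

\begin{definition}[Representative set]
$S$ is \emph{representative} if, for every $A\in\cA$ with $\Tr A\le2/\lambda$ and $\norm{A}_1\le3P$, at least half of the inliers are typical for $A$.
\end{definition}

\begin{proposition}[Sample complexity]\label{prop:rep}
If $n$ satisfies condition (i) of Theorem~\ref{thm:tradeoff}, then $S$ is representative with probability at least $1-\tau/2$.
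\end{proposition}

Pruning a list requires a cheaper condition, which we use against both adversaries.

\begin{definition}[Good set]
$S$ is \emph{good} if, for every $2k$-sparse unit vector $v$, at most $\alpha^2n/4$ inliers satisfy $\ip{v}{g_i}>h_0$.
\end{definition}

\begin{lemma}\label{lem:good}
If $\delta\in(0,1)$ and $n\ge(\kappa\log d+\log\frac1\delta)/\alpha^2$, then $S$ is good with probability at least $1-\delta$.
\end{lemma}

\subsection{Clustering for the Initial List}

A bounded inlier, once trimmed, is within $O(\sqrt{k\log d})$ of $\mu$. Algorithm~\ref{alg:cluster} uses this to build a first list.

\begin{algorithm}[ht]
\caption{$\cluster(T)$}\label{alg:cluster}
\begin{algorithmic}[1]
\STATE $r_0\gets3\gamma\sqrt k$, and $u_i\gets\trim_k(x_i)$ for all $i$.
\STATE Call $u_i$ \emph{popular} if $\norm{u_j-u_i}_2\le2r_0$ for at least $\alpha n/2$ indices $j$.
\RETURN a maximal set of popular vectors with pairwise distances greater than $4r_0$.
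\end{algorithmic}
\end{algorithm}

\begin{lemma}[\cluster]\label{lem:cluster}
The output $M$ of Algorithm~\ref{alg:cluster} has size at most $2/\alpha$. If at least half of the inliers are bounded, then $\dist(\mu,M)\le15\gamma\sqrt k$.
\end{lemma}

\section{Main Algorithms and Performance Guarantees}\label{sec:alg}

Put $D_j=15\gamma\sqrt k\cdot2^{-j}$, and let $R$ be the least $j\ge0$ with $D_j<2^{14}h_0$. Then $R=O(\log d)$. Algorithm~\ref{alg:main} runs for $R$ rounds, and after round $j$ it holds at most $2/\alpha$ vectors, one of them within $D_j$ of $\mu$. In each round, \refine proposes new candidates and \listred prunes them.

The input is a sequence of samples $T_0,\dots,T_R$. Against the adaptive adversary they all equal $T$. Against the oblivious adversary they are disjoint random parts of $T$. Inside a subroutine, $n$ and $S$ refer to the sample passed to it.

\begin{algorithm}[ht]
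\caption{Main Algorithm: List Decoding by Separation and Projection}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE Samples $T_0,\dots,T_R$, and parameters $\alpha,k,\ell,\rho$.
\STATE $M_0\gets\cluster(T_0)$.
\FOR{$j=1,\dots,R$}
\STATE $D\gets D_{j-1}$, \ $h\gets2^{-14}D$, \ $M'\gets M_{j-1}$.
\STATE For each $c\in M_{j-1}$ and each $r\in\{0,h,2h,\dots,D\}$, add $\refine(T_j,c,r)$ to $M'$.
\STATE $M_j\gets\listred(T_0,M',D/10)$.
\ENDFOR
\RETURN $M_R$.
\end{algorithmic}
\end{algorithm}

\subsection{Overview of Separation and Projection}

Fix a center $c$ and a radius $r$, and let $B_i=\{z:\norm{z-x_i}_\infty\le\gamma\}$. The reward of sample $i$ and the objective are
\begin{align}
f_i(A)&=\min\Big\{1,\ \inf\big\{p_A(x_i-z):\ z\in B_i,\ \norm{z-c}_2\le r\big\}\Big\},\label{eq:f}\\
\Phi(A)&=\frac1n\sum_{i=1}^nf_i(A)-\lambda\Tr A-\frac{\norm{A}_s^2}{P^2},\label{eq:Phi}
\end{align}
where $\inf\emptyset=\infty$. The trace penalty keeps $p_A$ small on Gaussian noise. The last term bounds $\norm{A}_1$ and makes $\Phi$ strongly concave.

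For $I\subseteq\{1,\dots,n\}$, let $\Phi_I$ be $\Phi$ with the terms $f_i$, $i\in I$, deleted and the factor $1/n$ retained. The next lemma holds for arbitrary data.

\begin{lemma}[The program is stable]\label{lem:program}
Each $\Phi_I$ has a unique maximizer $\hat A_I$ on $\cA$, and it satisfies $\Tr\hat A_I\le1/\lambda$ and $\norm{\hat A_I}_s\le P$. Writing $\hat A=\hat A_\emptyset$, we have
\[
\norm{\hat A-\hat A_I}_1\le\frac{e^2\,|I|\,\ell\,\gamma^{2\ell}P^2\log d}{n}.
\]
\end{lemma}

\begin{algorithm}[ht]
\caption{$\refine(T,c,r)$}\label{alg:refine}
\begin{algorithmic}[1]
\STATE Maximize $\Phi$ approximately, to obtain $\tilde A\in\cA$ with $\norm{\tilde A-\hat A}_1\le\gamma^{-2\ell}/8$.\label{step:solve}
\FOR{$i=1,\dots,n$}
\STATE $Z_i\gets\{z\in B_i:\ p_{\tilde A}(x_i-z)\le3/8\}$.
\STATE Find $z_i\in Z_i$ with $\norm{z_i-c}_2\le\dist(c,Z_i)+1$.\label{step:project}
\ENDFOR
\RETURN $\{\trim_k(z_1),\dots,\trim_k(z_n)\}$.
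\end{algorithmic}
\end{algorithm}

Call $(c,r)$ \emph{admissible} if $c$ is $k$-sparse and $0\le r\le\norm{\mu-c}_2-2h_0$. For such a pair, the analysis uses the tensor
\[
A^*=(v/h_0)^{\otimes2\ell},\qquad\text{where } v=\frac{\mu-c}{\norm{\mu-c}_2}.
\]
As $v$ is a $2k$-sparse unit vector and $\rho^{2\ell}\ge1/\alpha$, the choices in \eqref{eq:par} give
\begin{equation}\label{eq:witness}
\lambda\Tr A^*\le\alpha/16,\qquad\norm{A^*}_1\le\alpha P/16 .
\end{equation}
We say that $(c,r)$ is \emph{safe} for $T$ if at least half of the inliers are typical for $\hat A+A^*$.

\begin{theorem}[\refine]\label{thm:refine}
If $(c,r)$ is admissible and safe for $T$, then the output of Algorithm~\ref{alg:refine} contains a vector $u$ with
\[
\norm{u-\mu}_2^2\le16\big((\norm{\mu-c}_2+1)^2-r^2\big).
\]
\end{theorem}

\subsection{Analysis of \refine}

Theorem~\ref{thm:refine} rests on the fact that the optimum cannot ignore the inliers.

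\begin{lemma}[Separation]\label{lem:sep}
If $(c,r)$ is admissible and safe, then some inlier $i$ is typical for $\hat A$ and has $f_i(\hat A)>\frac12$.
\end{lemma}

It remains to establish safety. By Lemmas~\ref{lem:poly} and~\ref{lem:program} and by \eqref{eq:witness}, we have $\Tr(\hat A+A^*)\le2/\lambda$ and $\norm{\hat A+A^*}_1\le eP+P/32\le3P$. This gives the adaptive case at once.

\begin{lemma}[Adaptive adversary]\label{lem:adaptive}
If $S$ is representative, then every admissible pair is safe.
\end{lemma}

In the oblivious case we use stability. Note that the main condition below involves $n$ rather than $m$.

\begin{proposition}[Oblivious adversary]\label{prop:oblivious}
Let the adversary be oblivious, and let $(c,r)$ be an admissible pair fixed before the inliers are drawn. Let $b\ge1$ be an integer with $m\ge4b$ and $n\ge60\,b\,\ell\,\gamma^{4\ell}P^2\log d$. Then $(c,r)$ is safe with probability at least $1-2^{-b}$.
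\end{proposition}

\subsection{List Reduction}

Algorithm~\ref{alg:reduce} keeps a candidate if it can name an $\alpha$ fraction of the sample of which no distant rival wins much. Rivals are tested one at a time, so the length of the input list does not affect the guarantee.

\begin{algorithm}[ht]
\caption{$\listred(T,M',\beta)$}\label{alg:reduce}
\begin{algorithmic}[1]
\STATE Call $u\in M'$ \emph{supported} if there is $w\in[0,1]^n$ with $\sum_iw_i\ge\alpha n$ such that
\[
\sum_{i:\ \norm{x_i-u'}_2\le\norm{x_i-u}_2}w_i\le\frac{\alpha^2n}{4}\qquad\text{for all }u'\in M'\text{ with }\norm{u'-u}_2>4\beta .
\]
\RETURN a maximal set of supported vectors with pairwise distances greater than $4\beta$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}[\listred]\label{lem:reduce}
The output $M$ of Algorithm~\ref{alg:reduce} has size at most $2/\alpha$. If $S$ is good, all vectors of $M'$ are $k$-sparse, $\beta\ge h_0$ and $\dist(\mu,M')\le\beta$, then $\dist(\mu,M)\le5\beta$.
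\end{lemma}

\section{Lower Bounds}\label{sec:lower}

A $\mathrm{VSTAT}(n)$ oracle for $\cD$ \cite{FGR17} receives $f:\R^d\to[0,1]$ and may return any number within $\max\{1/n,\sqrt{p(1-p)/n}\}$ of $p=\E_\cD f$.

Let $\varphi$ be the standard normal density, and let $H_0,H_1,\dots$ be the orthonormal Hermite polynomials. The hard instances are Gaussian in all directions but one, along which they have the following density.

\begin{lemma}\label{lem:density}
For each $\ell\ge1$ there is $K_\ell\ge1$ such that the following holds. If $a\ge1$ and $\alpha a^{2\ell-2}\le1/K_\ell$, there is a probability density $\psi\ge\alpha\varphi(\cdot-a)$ on $\R$ with $\psi/\varphi=1+\sum_{j\ge1}\hat\psi_jH_j$ in $L_2(\varphi)$ and
\[
\Psi(u):=\sum_{j\ge1}\hat\psi_j^2u^j\le K_\ell\,\alpha^2(a^2u)^{2\ell}e^{a^2u}\qquad\text{for all }u\in[0,1].
\]
\end{lemma}

Take $a=4\Delta$, and let $v$ range over the vectors with $k$ entries equal to $1/\sqrt k$ and all others zero. Let $\cD_v$ have density $L_v(x)=(\psi/\varphi)(\ip vx)$ with respect to $N(0,\I_d)$. Then $\cD_v=\alpha N(\mu_v,\I_d)+(1-\alpha)Q_v$ for $\mu_v=av$ and some distribution $Q_v$. Two such directions rarely overlap much.

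\begin{lemma}\label{lem:overlap}
Let $d\ge k^2$, fix $v'$, let $v$ be uniformly random, and put $J=k\ip{v}{v'}$. Then $\Pr[J\ge j]\le1/j!$ and $\E J^j\le j^j$ for all integers $j\ge1$.
\end{lemma}

Part (b) of Theorem~\ref{thm:lower} concerns testing, which reduces to list decoding when $e^{-9\Delta^2/2}\le\alpha/4$. Indeed, if $\hat\mu$ is within $\Delta$ of $\mu_v$, then $u=\hat\mu/\norm{\hat\mu}_2$ has $\ip{u}{\mu_v}\ge3\Delta$. The event $\ip ux\ge3\Delta$ therefore has probability at least $\alpha/2$ under $\cD_v$. Under $N(0,\I_d)$ it has probability at most $\alpha/4$ for every unit $u$. So $O(\alpha^{-1}\log\frac1\alpha)$ fresh samples turn a list of size $O(1/\alpha)$ into a test.

\section{Conclusion and Future Work}\label{sec:conc}

We have shown that degree-$2\ell$ polynomials list-decode a $k$-sparse mean to error $O(\sqrt\ell\,\alpha^{-1/(2\ell)})$ with sample size proportional to $k^{2\ell}$. In Huber's model, the resulting trade-off matches SQ and low-degree lower bounds in $k$, $\alpha$ and the error. The main open problem is whether an adaptive adversary can force the extra factor $1/\alpha$. It would also be interesting to find separating programs for list-decodable sparse regression.

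\appendix

\section{Omitted Proofs from Section~\ref{sec:pre}}

\subsection{Proof of Lemma~\ref{lem:poly}}

\begin{proof}
Let $A\in\cA$. Then $p_A(x)=(x^{\otimes\ell})^\top[A]\,x^{\otimes\ell}\ge0$. By the symmetry of $A$,
\[
u^\top\nabla^2p_A(x)\,u=2\ell(2\ell-1)\,y^\top[A]\,y\ge0,\qquad\text{where }y=u\otimes x^{\otimes(\ell-1)},
\]
so $p_A$ is convex. By Wick's formula, $\E g^{\otimes2\ell}$ is a sum of $(2\ell-1)!!$ products of Kronecker deltas, one for each pairing of the indices. By symmetry, each has inner product $\Tr A$ with $A$. The AM--GM inequality gives $(2\ell-1)!!\le\ell^\ell$.

The remaining claims follow from the monotonicity of $L_p$-norms and H\"older's inequality, since $A$ has $d^{2\ell}$ entries and $(d^{2\ell})^{1-1/s}\le(d^{2\ell})^{s-1}=e$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:rep}}

\begin{proof}
Let $Y_i=g_i^{\otimes2\ell}\,\one[\norm{g_i}_\infty\le\gamma]$ and $\bar Y=\frac1m\sum_{i\in S}Y_i$. Each entry of $Y_i$ is at most $\gamma^{2\ell}$ in magnitude. By H\"older's inequality and Lemma~\ref{lem:tails}, its second moment is at most $(4\ell)^{2\ell}$. Put $\epsilon=1/(64P)$. Bernstein's inequality and a union bound give
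\[
\Pr\big[\norm{\bar Y-\E\bar Y}_\infty>\epsilon\big]\le2d^{2\ell}\exp\Big(-\frac{m\epsilon^2}{2(4\ell)^{2\ell}+2\gamma^{2\ell}\epsilon}\Big).
\]
This is at most $\tau/4$ once
\[
m\ge\big(2^{13}(4\ell)^{2\ell}P^2+2^7\gamma^{2\ell}P\big)\log(8d^{2\ell}/\tau).
\]
That inequality follows from $m\ge\alpha n$, condition (i) and \eqref{eq:P}, because the factor $2^{-\ell}$ in \eqref{eq:P} absorbs the factor $\ell$ from the logarithm. By \eqref{eq:bounded} and condition (i), at most $m/8$ inliers are unbounded, except with probability $\tau/4$.

Assume both events, and let $A\in\cA$ have $\Tr A\le2/\lambda$ and $\norm{A}_1\le3P$. Since $p_A\ge0$, we have $\ip{A}{\E\bar Y}\le\E p_A(g)\le2\ell^\ell/\lambda=\frac1{128}$. Hence
\[
\frac1m\sum_{i\text{ bounded}}p_A(g_i)=\ip{A}{\bar Y}\le\frac1{128}+3P\epsilon\le\frac1{16}.
\]
So at most $m/4$ bounded inliers have $p_A(g_i)>\frac14$, and at least $5m/8$ inliers are typical for $A$.
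\end{proof}

\subsection{Proof of Lemma~\ref{lem:good}}

\begin{proof}
Let $b=\lfloor\alpha^2n/4\rfloor+1\le m$. For each set of $\min\{2k,d\}$ coordinates, take a $\frac12$-net of its unit sphere of size at most $5^{2k}$. Let $\mathcal N$ be the union of these nets, so $|\mathcal N|\le(5d)^{2k}$.

If $S$ is not good, then $\ip{v}{\sum_{i\in I}g_i}>bh_0$ for some $I\subseteq S$ of size $b$ and some $2k$-sparse unit vector $v$. Then $\ip{u}{\sum_{i\in I}g_i}>bh_0/2$ for some $u\in\mathcal N$. For fixed $I$ and $u$ this has probability at most $e^{-bh_0^2/8}$.

Since $m\le2\alpha n$, there are at most $(em/b)^b\le(8e/\alpha)^b$ sets $I$. Moreover
\[
h_0^2\ge4096\,\ell\,\alpha^{-1/\ell}\ge4096\big(1+\log\tfrac1\alpha\big)\ge16\log(8e/\alpha).
\]
So the failure probability is at most $(5d)^{2k}e^{-bh_0^2/16}\le\exp(5k\log d-64\alpha^2\rho^2n)$. This is at most $\delta$, because $\rho\ge1$ and hence $\alpha^2\rho^2n\ge k\log d+\log\frac1\delta$.
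\end{proof}

\subsection{Proof of Lemma~\ref{lem:cluster}}

\begin{proof}
The balls of radius $2r_0$ around the returned vectors are disjoint, and each contains $u_j$ for at least $\alpha n/2$ indices $j$. Thus $|M|\le2/\alpha$.

Let $i$ be a bounded inlier. At most $k$ entries of $x_i$ exceed $\gamma$ in magnitude, so trimming changes each entry by at most $\gamma$. Then $u_i-\mu$ is $2k$-sparse with entries at most $2\gamma$ in magnitude, and $\norm{u_i-\mu}_2\le2\gamma\sqrt{2k}\le r_0$. If half of the inliers are bounded, it follows that $u_i$ is popular. By maximality $\dist(u_i,M)\le4r_0$, so $\dist(\mu,M)\le5r_0$.
\end{proof}

\section{Analysis of \refine and \listred}

Each $f_i$ is the infimum of the constant $1$ and of linear functions $A\mapsto p_A(y)$ with $\norm{y}_\infty\le\gamma$. By Lemma~\ref{lem:poly}, it is concave on $\cA$, takes values in $[0,1]$ there, and satisfies
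\begin{equation}\label{eq:fprop}
|f_i(A)-f_i(A')|\le\gamma^{2\ell}\norm{A-A'}_1,\qquad f_i(A+A')\ge\max\{f_i(A),f_i(A')\}
\end{equation}
for all $A,A'\in\cA$.

\subsection{Proof of Lemma~\ref{lem:program}}

\begin{proof}
The function $\Phi_I$ is continuous on the closed cone $\cA$ and tends to $-\infty$ at infinity, so it has a maximizer $\hat A_I$. From $\Phi_I(\hat A_I)\ge\Phi_I(0)\ge0$ and $f_i\le1$ we get $\lambda\Tr\hat A_I+\norm{\hat A_I}_s^2/P^2\le1$. This gives both size bounds.

For $A\in\cA$ and $t\in(0,1)$, concavity of the $f_i$ and Lemma~\ref{lem:bcl} give
\[
\Phi_I(\hat A_I)\ge\Phi_I\big(tA+(1-t)\hat A_I\big)\ge t\Phi_I(A)+(1-t)\Phi_I(\hat A_I)+\frac{(s-1)t(1-t)}{P^2}\norm{A-\hat A_I}_s^2 .
\]
Rearranging, dividing by $t$ and letting $t\to0$, we obtain
\begin{equation}\label{eq:growth}
\Phi_I(\hat A_I)-\Phi_I(A)\ge\frac{s-1}{P^2}\norm{A-\hat A_I}_s^2\ge\frac{\norm{A-\hat A_I}_1^2}{2e^2\ell P^2\log d}.
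\end{equation}
In particular the maximizer is unique. Apply \eqref{eq:growth} to $\Phi_I$ at $\hat A$ and to $\Phi$ at $\hat A_I$, and add. All terms cancel except the rewards indexed by $I$, so by \eqref{eq:fprop},
\[
\frac{\norm{\hat A-\hat A_I}_1^2}{e^2\ell P^2\log d}\le\frac1n\sum_{i\in I}\big(f_i(\hat A)-f_i(\hat A_I)\big)\le\frac{|I|\gamma^{2\ell}}{n}\norm{\hat A-\hat A_I}_1 .\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:sep}}

\begin{proof}
Let $S'$ be the set of inliers typical for $\hat A+A^*$. By safety, $|S'|\ge\alpha n/2$. Since $p_{\hat A}$ and $p_{A^*}$ are nonnegative, each $i\in S'$ is typical for both $\hat A$ and $A^*$. In particular $|\ip{v}{g_i}|\le h_0$. So for every $z$ with $\norm{z-c}_2\le r$,
\[
\ip{v}{x_i-z}=\norm{\mu-c}_2+\ip{v}{g_i}-\ip{v}{z-c}\ge\norm{\mu-c}_2-h_0-r\ge h_0 .
\]
Thus $f_i(A^*)=1$, and $f_i(\hat A+A^*)=1$ by \eqref{eq:fprop}.

Suppose that $f_i(\hat A)\le\frac12$ for all $i\in S'$, and replace $\hat A$ by $\hat A+A^*$. No reward decreases, by \eqref{eq:fprop}, so the average reward grows by at least $|S'|/(2n)\ge\alpha/4$. By \eqref{eq:witness} and $\norm{\hat A}_s\le P$, the penalties grow by at most
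\[
\lambda\Tr A^*+\frac{2P\norm{A^*}_1+\norm{A^*}_1^2}{P^2}\le\frac\alpha{16}+\frac\alpha8+\frac{\alpha^2}{256}<\frac\alpha4 .
\]
This contradicts the optimality of $\hat A$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:refine}}

\begin{proof}
Let $i$ be given by Lemma~\ref{lem:sep}. For all $z\in B_i$, Step~\ref{step:solve} and Lemma~\ref{lem:poly} give
\[
|p_{\tilde A}(x_i-z)-p_{\hat A}(x_i-z)|\le\tfrac18 .
\]
Since $i$ is typical for $\hat A$, we have $\mu\in B_i$ and $p_{\tilde A}(x_i-\mu)\le\frac38$. So $\mu\in Z_i$, and hence $\norm{z_i-c}_2\le\norm{\mu-c}_2+1$.

Since $f_i(\hat A)>\frac12$, every $z\in B_i$ with $\norm{z-c}_2\le r$ has $p_{\tilde A}(x_i-z)>\frac38$. So every point of $Z_i$ is at distance more than $r$ from $c$. As $Z_i$ is convex, this applies to $(z_i+\mu)/2$. By the parallelogram law,
\[
\norm{z_i-\mu}_2^2=2\norm{z_i-c}_2^2+2\norm{\mu-c}_2^2-4\Big\lVert\frac{z_i+\mu}2-c\Big\rVert_2^2\le4\big((\norm{\mu-c}_2+1)^2-r^2\big).
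\]
Now take $u=\trim_k(z_i)$ and apply \eqref{eq:trim}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:oblivious}}

\begin{proof}
Call an inlier \emph{bad} if it is not typical for $\hat A+A^*$, and let $W$ be the number of bad inliers. We bound a binomial moment of $W$, in the manner of \cite{IK10}.

Fix $I\subseteq S$ with $|I|=b$. By Lemma~\ref{lem:program} and the assumption on $n$, we have $\gamma^{2\ell}\norm{\hat A-\hat A_I}_1\le e^2/60<\frac18$. So if $i\in I$ is bad, then the event
\[
E_i=\big\{\norm{g_i}_\infty>\gamma\big\}\cup\big\{p_{\hat A_I+A^*}(g_i)>\tfrac18\big\}
\]
occurs. The tensor $\hat A_I+A^*$ is determined by $c$, $r$, $\mu$ and the samples outside $I$. Because the adversary is oblivious, it is independent of $(g_i)_{i\in I}$. Its trace is at most $2/\lambda$. Conditionally on the samples outside $I$, the events $E_i$, $i\in I$, are therefore independent. By Markov's inequality and Lemma~\ref{lem:poly}, each has probability at most
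\[
\frac1{16}+8\,\ell^\ell\cdot\frac2\lambda=\frac18 .
\]
Hence all members of $I$ are bad with probability at most $8^{-b}$. Summing over $I$ gives $\E\binom Wb\le8^{-b}\binom mb$.

If $W>m/2$, then $(W-j)/(m-j)\ge\frac14$ for $0\le j<b\le m/4$, so $\binom Wb\ge4^{-b}\binom mb$. Markov's inequality now gives $\Pr[W>m/2]\le2^{-b}$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:reduce}}

\begin{proof}
Suppose that $M$ has $L=\lfloor2/\alpha\rfloor+1$ distinct members. For each of them, consider the samples strictly closer to it than to the other $L-1$. Under that member's vector $w$, these samples have weight at least $\alpha n-(L-1)\alpha^2n/4\ge\alpha n/2$, so there are at least $\alpha n/2$ of them. These $L$ sets are disjoint, which gives $L\le2/\alpha$, a contradiction.

Next let $u\in M'$ have $\norm{u-\mu}_2\le\beta$, and let $u'\in M'$ have $\norm{u'-u}_2>4\beta$. The unit vector $y=(u'-u)/\norm{u'-u}_2$ is $2k$-sparse. If an inlier satisfies $\norm{x_i-u'}_2\le\norm{x_i-u}_2$, then $\ip{y}{x_i-u}\ge\frac12\norm{u'-u}_2>2\beta$, so $\ip{y}{g_i}>\beta\ge h_0$. Since $S$ is good, there are at most $\alpha^2n/4$ such inliers. Thus the indicator vector of $S$ shows that $u$ is supported. By maximality $\dist(u,M)\le4\beta$, so $\dist(\mu,M)\le5\beta$.
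\end{proof}

\section{Proof of Theorems~\ref{thm:main} and~\ref{thm:tradeoff}}

For $\rho=\alpha^{-1/(2\ell)}$ we have $\kappa^\ell=\alpha k^\ell$, and Theorem~\ref{thm:tradeoff} becomes Theorem~\ref{thm:main}. So we prove Theorem~\ref{thm:tradeoff}. Note that if $R\ge1$, then $15\gamma\sqrt k\ge2^{14}h_0$, and consequently
\begin{equation}\label{eq:R1}
k\gamma^2\ge h_0^2,\qquad \kappa\log d\ge\ell\ge1 .
\end{equation}
If $R=0$, the algorithm only runs \cluster.

\subsection{Progress in One Round}\label{app:round}

All vectors in all lists are $k$-sparse. Consider round $j$, where $h=2^{-14}D\ge h_0\ge1$, and suppose that $\dist(\mu,M_{j-1})\le D$. Let $c$ be a member of $M_{j-1}$ nearest to $\mu$, with ties broken by a fixed rule.

If $\norm{\mu-c}_2\le D/10$, then $\dist(\mu,M')\le D/10$ because $c\in M'$. Otherwise, let $r$ be the largest multiple of $h$ with $r\le\norm{\mu-c}_2-2h$. We call $(c,r)$ the \emph{critical pair} of the round. It is admissible, the algorithm tries it, and
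\[
\norm{\mu-c}_2+1-r\le4h,\qquad\norm{\mu-c}_2+1+r\le2D .
\]
If it is safe for $T_j$, Theorem~\ref{thm:refine} gives $\dist(\mu,M')^2\le128hD=D^2/128$, so again $\dist(\mu,M')\le D/10$. If the inliers of $T_0$ are good, Lemma~\ref{lem:reduce} with $\beta=D/10\ge h_0$ then gives $\dist(\mu,M_j)\le D/2=D_j$.

By Lemma~\ref{lem:cluster} and induction, $\dist(\mu,M_R)\le D_R<2^{20}\sqrt\ell\,\rho$ provided that:
\begin{enumerate}
\item[(E1)] at least half of the inliers of $T_0$ are bounded;
\item[(E2)] $R=0$, or the inliers of $T_0$ are good;
\item[(E3)] in every round $j$ that has a critical pair, this pair is safe for $T_j$.
\end{enumerate}
In all cases $|M_R|\le2/\alpha$.

\subsection{The Adaptive Adversary}

Run Algorithm~\ref{alg:main} with $T_0=\dots=T_R=T$. By Proposition~\ref{prop:rep}, $S$ is representative with probability at least $1-\tau/2$. This implies (E1), by taking $A=0$. It implies (E3) by Lemma~\ref{lem:adaptive}, which covers all admissible pairs at once. If $R\ge1$, then \eqref{eq:R1} and condition (i) give $n\ge(\kappa\log d+\log\frac2\tau)/\alpha^2$. So (E2) holds with probability at least $1-\tau/2$, by Lemma~\ref{lem:good}.

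\subsection{The Oblivious Adversary}

We run Algorithm~\ref{alg:main} with $\alpha'=\alpha/2$ and $\rho'=\sqrt2\rho\ge(\alpha')^{-1/(2\ell)}$ in place of $\alpha$ and $\rho$. In this subsection $h_0$, $P$ and $R$ refer to these values, while $\kappa$ is still $k/\rho^2$. The list has size at most $4/\alpha$. The bounds \eqref{eq:P} and \eqref{eq:R1} remain true as written, since the new parameters replace $\kappa$ by $\kappa/2$ and $(\kappa/2)^\ell/\alpha'\le\kappa^\ell/\alpha$.

Let $T_0,\dots,T_R$ be disjoint uniformly random subsamples of $T$, each of size $n'=\lfloor n/(R+1)\rfloor$. As $R=O(\log d)$, condition (ii) gives
\begin{equation}\label{eq:nprime}
n'\ge C'\Big(\frac{(\kappa\log d)^{2\ell}}{\alpha^2}+\frac1\alpha\Big)\log^2\frac d\tau ,
\end{equation}
where $C'$ can be made as large as we wish by increasing $C$. By the Chernoff bound for sampling without replacement, every $T_j$ has at least $\alpha'n'$ inliers, except with probability $(R+1)e^{-\alpha n'/8}\le\tau/4$. Condition on such a split. It is independent of the noise vectors $g_i$, so each $T_j$ is a sample from an oblivious adversary with inlier fraction $\alpha'$.

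By \eqref{eq:bounded} and \eqref{eq:nprime}, (E1) fails with probability at most $\tau/4$. If $R=0$ we are done. Otherwise, by \eqref{eq:R1}, \eqref{eq:nprime} and Lemma~\ref{lem:good}, (E2) fails with probability at most $\tau/4$.

The critical pair of round $j$ is determined by $\mu$ and $T_0,\dots,T_{j-1}$, so it is independent of the inliers of $T_j$. Take $b=\lceil\log_2(4R/\tau)\rceil=O(\log\frac d\tau)$. By \eqref{eq:P}, we have $\ell\gamma^{4\ell}P^2\le(\kappa\log d)^{2\ell}/\alpha^2$. Hence \eqref{eq:nprime} implies both hypotheses of Proposition~\ref{prop:oblivious} for $T_j$. So (E3) fails with probability at most $R\,2^{-b}\le\tau/4$. The four failure probabilities sum to at most $\tau$.

\subsection{Running Time}

There are $O(R/\alpha)$ calls to \refine, each returning at most $n$ vectors, and $1/\alpha\le n$. \cluster compares pairs of points, and \listred solves one linear program for each candidate. It remains to implement \refine.

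Call a quantity \emph{polynomial} if it is at most $\poly(n,d^\ell)$. \refine is used only when $R\ge1$. Then \eqref{eq:R1} gives $\ell\le d^2$ and $P\ge\gamma^{-2\ell}$, so $\lambda$, $\gamma^{2\ell}$, $P$ and $1/P$ are all polynomial.

\head{Step~\ref{step:solve}.}
By \eqref{eq:growth}, it suffices to maximize $\Phi$ to inverse polynomial accuracy over $\cA_1=\{A\in\cA:\Tr A\le1\}$, which contains $\hat A$. This set lies in the Euclidean unit ball. It also contains an explicit ball of inverse polynomial radius in the space of symmetric tensors. To see this, let $G=\E g^{\otimes2\ell}$, so that $\Tr G\le(\ell d)^\ell$. For a symmetric order-$\ell$ tensor $U$, the degree-$\ell$ Hermite component of $\ip{U}{g^{\otimes\ell}}$ gives $U^\top[G]\,U\ge\ell!\,\norm{U}_2^2$. For a symmetric order-$2\ell$ tensor $E$, the matrix $[E]$ vanishes on the orthogonal complement of such $U$. So $G+E\in\cA$ whenever $\norm{E}_2\le1$, and dividing by $2(\ell d)^\ell$ places this ball in $\cA_1$.

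On $\cA_1$, the concave function $\Phi$ has a polynomial Lipschitz constant. Projected supergradient ascent therefore takes polynomially many steps, each needed to inverse polynomial accuracy. Projection onto $\cA_1$ is a semidefinite program, which the ellipsoid method solves \cite{GLS88}. An approximate supergradient of $f_i$ is $(x_i-z)^{\otimes2\ell}$, where $z$ is an approximate minimizer in \eqref{eq:f}; it is $0$ if the feasible set is empty or $p_A(x_i-z)\ge1$. Such a $z$ is found by projected gradient descent, since $p_A$ is convex with a polynomial Lipschitz constant on $[-\gamma,\gamma]^d$. The feasible set is nonempty exactly when it contains the coordinatewise clipping of $c$ to $B_i$. The projection of a point $y$ onto it is the clipping of a point of the segment $[y,c]$, located by bisection.

\head{Step~\ref{step:project}.}
Since $\tilde A\in\cA_1$, we have $\norm{\tilde A}_1\le d^\ell$. So the convex set $Z_i$ lies between the cubes of radii $1/(2d)$ and $\gamma$ around $x_i$. The ellipsoid method minimizes the $1$-Lipschitz convex function $\norm{z-c}_2$ over $Z_i$ to accuracy $1$ in polynomial time. This completes the proof of Theorem~\ref{thm:tradeoff}.\qed

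\subsection{Subgaussian Inliers}\label{app:subg}

The proof used only two properties of the inlier noise $g$:
\begin{equation}\label{eq:subg}
\E e^{\ip ug}\le e^{\norm{u}_2^2/2}\quad(u\in\R^d),\qquad\quad\E p_A(g)\le\ell^\ell\Tr A\quad(A\in\cA).
\end{equation}
Let $g$ be centered and $O(1)$-subgaussian, and divide the data by a large constant. The first property then holds. By Lemma~\ref{lem:dhpt}, we also have
\[
\ell^\ell\norm{u}_2^{2\ell}-\E\ip ug^{2\ell}=\sum_j\ip{U_j}{u^{\otimes\ell}}^2
\]
for some order-$\ell$ tensors $U_j$. For $A\in\cA$, the linear map $u_{i_1}\cdots u_{i_{2\ell}}\mapsto A_{i_1,\dots,i_{2\ell}}$ is well defined by symmetry. Applying it to both sides gives $\ell^\ell\Tr A-\E p_A(g)=\sum_jU_j^\top[A]\,U_j\ge0$. So \eqref{eq:subg} holds, and Theorems~\ref{thm:main} and~\ref{thm:tradeoff} follow with a larger constant in the error.

\section{Proof of Theorem~\ref{thm:lower}}

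We use two standard identities. For $\xi\sim N(0,1)$, we have $\E H_j(\xi+a)=a^j/\sqrt{j!}$. For unit vectors $v,v'$, we have $\E H_i(\ip vg)H_j(\ip{v'}g)=\one[i=j]\ip{v}{v'}^j$.

\subsection{Proof of Lemma~\ref{lem:density}}

\begin{proof}
Let $\omega$ be the unique polynomial of degree at most $2\ell-2$ with
\[
\int_{-1}^1\omega(x)x^j\,dx=\alpha\,\E\big[(\xi+a)^j+(\xi-a)^j-2\xi^j\big]\qquad(0\le j\le2\ell-2).
\]
The right side vanishes for odd $j$, so $\omega$ is even by uniqueness. The right side is $O_\ell(\alpha a^{2\ell-2})$, and the linear map from these moments to $\omega$ depends only on $\ell$. So $\sup_{[-1,1]}|\omega|=O_\ell(\alpha a^{2\ell-2})$. Put
\[
\psi(x)=\alpha\varphi(x-a)+\alpha\varphi(x+a)+(1-2\alpha)\varphi(x)-\omega(x)\one[|x|\le1].
\]
If $K_\ell$ is large, then $\alpha\le\frac14$ and $|\omega|\le\varphi(1)/2$ on $[-1,1]$, so $\psi\ge\alpha\varphi(\cdot-a)$. By construction, $\psi$ and $\varphi$ have the same moments of orders $0,\dots,2\ell-2$. Both are even, so they also agree in order $2\ell-1$. Thus $\psi$ is a probability density and $\hat\psi_j=0$ for $1\le j<2\ell$.

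For $j\ge2\ell$ we have $|\hat\psi_j|\le2\alpha a^j/\sqrt{j!}+|\omega_j|$, where $\omega_j=\int_{-1}^1\omega H_j$. By Parseval's identity, $\sum_j\omega_j^2=\int_{-1}^1\omega^2/\varphi=O_\ell(\alpha^2a^{4\ell})$. Therefore, for $u\in[0,1]$,
\[
\Psi(u)\le8\alpha^2\sum_{j\ge2\ell}\frac{(a^2u)^j}{j!}+2u^{2\ell}\sum_j\omega_j^2\le K_\ell\,\alpha^2(a^2u)^{2\ell}e^{a^2u}.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:overlap}}

\begin{proof}
The variable $J$ is the size of the intersection of the two supports. Write $(x)_j=x(x-1)\cdots(x-j+1)$. Then $\E(J)_j=(k)_j^2/(d)_j\le(k^2/d)^j\le1$ for $j\le k$, and $\E(J)_j=0$ for $j>k$. Hence $\Pr[J\ge j]\le\E\binom Jj\le1/j!$. Expanding $J^j$ in falling factorials shows that $\E J^j$ is at most the number of partitions of a $j$-element set, which is at most $j^j$.
\end{proof}

\subsection{Completing the Proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
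For small $\eta_\ell$, Lemma~\ref{lem:density} applies with $a=4\Delta$. Let $v,v'$ be independent and uniform, and let $J=k\ip v{v'}$. Then $\E_0[(L_v-1)(L_{v'}-1)]=\Psi(J/k)$, and $\Psi$ is nonnegative and nondecreasing on $[0,1]$. Since $a^2q/k\le1$, Lemmas~\ref{lem:density} and~\ref{lem:overlap} give
\begin{align}
\Psi(q/k)&\le eK_\ell\,\alpha^2\Big(\frac{a^2q}k\Big)^{2\ell}\le\frac1{4n^*},\label{eq:bulk}\\
\E\big[\Psi(J/k)\one[J>q]\big]&\le K_\ell\,\alpha^2\Big(\frac{a^2}k\Big)^{2\ell}4^{-q}\sum_{j\ge1}\frac{j^{2\ell}(4e)^j}{j!}\le\frac{4^{-q}}{400\,n^*}.\label{eq:tail}
\end{align}
In each line, the last step holds when $\eta_\ell$ is small enough in terms of $\ell$.

\head{Part (a).}
Fix a query $f$, and let $p_0=\E_0f$, $p_v=\E_{\cD_v}f$ and $\sigma^2=p_0(1-p_0)\ge\Var_0f$. Suppose that $\delta:=|p_v-p_0|\le\sigma/\sqrt{2n}$. Then
\[
2n\delta^2\le p_v(1-p_v)+\delta\le2\max\{p_v(1-p_v),\delta\},
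\]
so $p_0$ is a valid answer of $\mathrm{VSTAT}(n)$ for $\cD_v$.

Let $V=\{v:p_v-p_0>\sigma/\sqrt{2n}\}$, and suppose that $\pi=\Pr[v\in V]>0$. By the Cauchy--Schwarz inequality,
\[
\frac{\sigma}{\sqrt{2n}}<\E_0\big[(f-p_0)\E_{v\in V}(L_v-1)\big]\le\sigma\sqrt{\E_{v,v'\in V}\Psi(J/k)} .
\]
So $\sigma>0$, and \eqref{eq:bulk} and \eqref{eq:tail} give $\frac1{2n}<\frac1{4n}+\frac{4^{-q}}{400n\pi^2}$. That is, $\pi<2^{-q}/10$. The same holds for deviations of the other sign. Hence $p_0$ is a valid answer for all but a $2^{-q}/5$ fraction of the $v$.

Let the oracle answer $p_0$ whenever this is valid, and $p_v$ otherwise. Fix the algorithm's coins, and consider the run in which every answer is $p_0$. Its queries and its output do not depend on $v$. The actual run coincides with it, except with probability $\frac15$ over $v$.

Finally, if one vector is within $\Delta$ of both $\mu_v$ and $\mu_{v'}$, then $\norm{v-v'}_2\le\frac12$, so $J\ge7k/8\ge14q$. By Lemma~\ref{lem:overlap}, a fixed vector is within $\Delta$ of $\mu_v$ with probability at most $1/(14q)!$. The success probability is therefore at most $\frac15+2^q/(14q)!\le\frac13$.

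\head{Part (b).}
Let $L=\E_v\prod_{i=1}^nL_v(x_i)$, and let $L^{\le q}$ be its orthogonal projection, under $N(0,\I_d)^n$, onto the polynomials of degree at most $q$. The product $\prod_iH_{j_i}(\ip v{x_i})$ has degree $\sum_ij_i$ and is orthogonal to all polynomials of lower degree. Write $(1+\Psi(u))^n=\sum_j\theta_ju^j$, where all $\theta_j\ge0$. Then, by Lemma~\ref{lem:overlap} and \eqref{eq:bulk},
\[
\E_0(L^{\le q})^2=\sum_{j\le q}\theta_j\,\E(J/k)^j\le\sum_{j\le q}\theta_j(q/k)^j\le\big(1+\Psi(q/k)\big)^n\le e^{\epsilon/4}\le1+\epsilon .
\]
As $\E_0L^{\le q}=1$, we get $\Var_0L^{\le q}\le\epsilon$. For $F$ of degree at most $q$, the Cauchy--Schwarz inequality gives
\[
|\E_v\E_{\cD_v^n}F-\E_0F|=\big|\E_0[(L^{\le q}-1)(F-\E_0F)]\big|\le\sqrt{\epsilon\Var_0F}.\qedhere
\]
\end{proof}

\section{Useful Lemmas}

\begin{lemma}[Standard subgaussian bounds]\label{lem:tails}
Suppose that $\E e^{t\xi}\le e^{t^2/2}$ for all real $t$. Then $\Pr[\xi>t]\le e^{-t^2/2}$ for $t\ge0$, and $\E\xi^{2j}\le2^{j+1}j!\le(2j)^j$ for all integers $j\ge2$.
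\end{lemma}

\begin{lemma}[Uniform convexity of $L_s$, \cite{BCL94}]\label{lem:bcl}
For $s\in(1,2]$ and real vectors $x,y$, we have $\frac12(\norm{x+y}_s^2+\norm{x-y}_s^2)\ge\norm{x}_s^2+(s-1)\norm{y}_s^2$. Equivalently, for all $x,y$ and $t\in[0,1]$,
\[
\norm{tx+(1-t)y}_s^2\le t\norm{x}_s^2+(1-t)\norm{y}_s^2-(s-1)\,t(1-t)\norm{x-y}_s^2 .
\]
\end{lemma}

\begin{lemma}[Theorem~1.6 of \cite{DHPT24}; used only in Appendix~\ref{app:subg}]\label{lem:dhpt}
There is an absolute constant $C$ such that, for every centered $\sigma$-subgaussian random vector $g\in\R^d$ and every even $t$, the polynomial $(C\sigma\sqrt t)^t\norm{u}_2^t-\E\ip ug^t$ is a sum of squares of polynomials in $u$.
\end{lemma}

\end{document}
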